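# Tight Rates in Supervised Outlier Detection and Transfer for Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier detectors are trained on many normal points and few outliers, and little can safely be assumed about the outliers. Yet existing guarantees for learning a hypothesis class in this setting, known as Neyman-Pearson classification, need the class to be simple on the outliers, usually through a finite VC dimension. We show that only its behavior on *normal* data matters. Let $\gamma_n$ be the expected largest amount by which a hypothesis overshoots its false-alarm probability on $n$ normal points.

- For every hypothesis class, every distribution of normal data and every achievable level, the minimax error given $n$ outliers from an arbitrary distribution lies between $c\gamma_n/\log(e/\gamma_n)$ and $\gamma_n$. For transfer from a source within total variation $\Delta/2$ of the target, the same holds with $\min\{\Delta+\gamma_{n_S},\gamma_{n_T}\}$ in place of $\gamma_n$. The logarithm cannot be replaced by a constant, and proper learners can fail altogether.
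- Outliers chosen by an adaptive adversary are no harder than i.i.d. outliers, up to that logarithm. The adversarial minimax regret is exactly the value of a stopping problem on normal data.
- An adaptive procedure obtains guarantees of the same kind from samples alone, without knowing the normal distribution, the complexity of the class, or the quality of the source.

## 1 Introduction

In malware detection, fraud detection and medical screening, one class is well documented and the other is rare and unpredictable. Let $\mu_0$ and $\mu_1$ be the distributions of the common and rare classes. Given a hypothesis class $\mathcal H$ and a level $\alpha$, Neyman-Pearson classification asks for a detector as good as the solution of

$$\text{minimize the }\mu_1\text{-error over }h\in\mathcal H,\quad\text{subject to }\mu_0\text{-error at most }\alpha .$$

The basic question is how many outliers this takes. Kalan and Kpotufe (2023) asked how far outliers from a related *source* can replace those from the *target*. For classes of VC dimension $d$ they found the rate $\min\{\Delta+(d/n_S)^{1/(2\rho)},(d/n_T)^{1/2}\}$, where $\Delta$ and $\rho$ measure the discrepancy between source and target. This rate is a worst case over $\mu_0$. But $\mu_0$ is the one distribution that the practitioner knows well. We therefore ask for the rate at the given $\mu_0$, for any class, with the outlier distribution left arbitrary.

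One might expect the VC dimension to reappear, since arbitrary outliers can sit on a large shattered set. For learners confined to $\mathcal H$ this obstacle is real (Proposition 4.6). For general learners it is not. Our main result, Theorem 4.3, shows that the minimax rate is, up to one logarithm,

$$\gamma_n=\mathbb E\sup_h\Big(\frac1n\sum_{j\le n}h(Z_j)-\alpha\Big),\qquad Z_j\sim\mu_0,$$

where $h$ ranges over the hypotheses of level $\alpha$. Thus the number of *outliers* needed for learning is essentially the number of *normal points* needed for uniform convergence. The same quantity gives the transfer rate under total variation discrepancy, class by class.

The learner is simple. It adds normal points to the outlier sample as though they were outliers, and flags a point if *some* empirical maximizer flags it. It then averages over the two sample sizes. A telescoping sum over the normal points bounds its Type-I error, and one over the outliers bounds its Type-II error. The lower bound must handle an arbitrary class, so it cannot start from a shattered set. We instead derive uniform convergence under $\mu_0$ from the existence of a good learner.

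The same quantity also governs outliers chosen one at a time by an attacker who sees the current detector (Theorem 3.1 and Corollary 4.4). In ordinary classification, by contrast, stochastic and adversarial learning are governed by different dimensions. Finally, Theorem 4.8 gives a transfer procedure that works from samples alone.

### 1.1 Related Work

Bounds for Neyman-Pearson classification go back to Cannon et al. (2002) and Scott and Nowak (2005). Convex surrogates and plug-in rules are studied by Rigollet and Tong (2011) and Tong (2013). Closest to our question, Kalan and Kpotufe (2024) classify the rates of proper learners over VC classes, including when $\mu_0$ is known. Outlier transfer is studied by Scott (2019), Kalan and Kpotufe (2023) and Kalan et al. (2025a,b), the last three building on Hanneke and Kpotufe (2019). The finite-sample bounds in these works rest on uniform convergence under the outlier distribution or on its smoothness.

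In ordinary classification with a fixed marginal, learnability is characterized by metric entropy (Benedek and Itai, 1991). One-sided uniform convergence is classically tied to the consistency of empirical risk minimization (Vapnik, 1998). Rademacher complexity under a reference distribution characterizes testable learning (Gollakota et al., 2023) and identity testing against a class (Bun et al., 2026), in both cases up to a quadratic gap in sample size. There the algorithm may reject data that do not resemble the reference, whereas ours must learn from them. Our necessity argument in Theorem 3.1 shares their use of a large empirical measure as the hard instance.

Goldwasser et al. (2020) and Goel et al. (2023) handle arbitrary test points for VC classes while limiting abstentions on a reference distribution. Srinivas (2025) studies volume-efficient online prediction, with intervals as the benchmark. Covering a class by finitely many slightly larger sets, the containers of Braverman et al. (2021), would reduce our problem to a finite class. Example 1 shows that such covers need not exist.

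We use several known ideas. Predicting by differences of a potential and simulating the future at random come from Cover (1965), Abernethy et al. (2008) and Rakhlin et al. (2012). Perturbation by synthetic samples is used in smoothed online learning (Haghtalab et al., 2022; Block et al., 2022), where, unlike here, the adversary must have bounded density. We also use online-to-batch averaging (Cesa-Bianchi et al., 2004) and the counting argument of sample compression (Littlestone and Warmuth, 1986).

## 2 Setup

### 2.1 Neyman-Pearson Classification

Let $\mu_0,\mu_1$ be distributions on a measurable space $\mathcal X$, and write $\mu f=\int f\,d\mu$. Let $\mathcal H$ be a class of measurable $0$-$1$ functions, taken countable to avoid questions of measurability. A *rule* is a measurable $f:\mathcal X\to[0,1]$, where $f(x)$ is the probability of flagging $x$. Its Type-I error is $\mu_0f$ and its Type-II error is $1-\mu_1f$.

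Fix $\alpha\in(0,1]$ such that $\mathcal H_\alpha=\{h\in\mathcal H:\mu_0h\le\alpha\}$ is nonempty. The excess error of a rule is

$$\mathcal E_1(f)=\sup_{h\in\mathcal H_\alpha}\mu_1h-\mu_1f .$$

A learner maps samples measurably to a rule $\hat f$. It is *proper* if $\hat f\in\mathcal H$.

**Definition 2.1.** A learner is *$\varepsilon$-accurate at $\mu_1$* if $\mathbb E\,\mu_0\hat f\le\alpha+\varepsilon$ and $\mathbb E\,\mathcal E_1(\hat f)\le\varepsilon$. The minimax rate $r_n$ is the infimum of the $\varepsilon>0$ for which some learner, given $\mu_0$ and $n$ i.i.d. outliers, is $\varepsilon$-accurate at every $\mu_1$.

Both requirements are linear in $\hat f$, so internal randomness can always be averaged out. Knowledge of $\mu_0$ is removed in Section 4.4.

Throughout, $Z_1,Z_2,\dots$ are i.i.d. from $\mu_0$, and $\hat\mu_m$ is the empirical measure of the first $m$. We write $\|f\|=\mu_0|f|$, $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $\psi(\varepsilon)=\varepsilon\log(e/\varepsilon)$. The letters $c,C$ denote universal positive constants.

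### 2.2 Transfer Learning Setup

The learner now receives $n_S\ge0$ outliers from a source $\mu_{1,S}$ and $n_T\ge0$ from a target $\mu_{1,T}$. The two excess errors are $\mathcal E_{1,S}$ and $\mathcal E_{1,T}$.

**Definition 2.2.** The rate $r(n_S,n_T,\Delta)$ is the infimum of the $\varepsilon>0$ for which some learner, given $\mu_0$, is $\varepsilon$-accurate at $\mu_{1,T}$ for every pair with $\mathrm{TV}(\mu_{1,S},\mu_{1,T})\le\Delta/2$.

Our adaptive bound also covers sources that are far from the target in total variation.

**Definition 2.3.** A pair is *$(\rho,C_\rho,\Delta)$-related* if every rule $f$ with $\mu_0f\le\alpha$ satisfies

$$\mathcal E_{1,T}(f)\le\Delta+\big(C_\rho\max\{0,\mathcal E_{1,S}(f)\}\big)^{1/\rho}.$$

The pairs in Definition 2.2 are $(1,1,\Delta)$-related. Definition 2.3 follows the outlier transfer exponent of Kalan and Kpotufe (2023), but it quantifies over all rules rather than over $\mathcal H$. Proposition 4.6 shows that quantifying over $\mathcal H$ alone is not enough for general classes.

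## 3 Equivalence of Stochastic and Adversarial Problems

We first determine when learning is possible. Consider the following game. In round $t$ the learner announces a rule $f_t$, depending measurably on $x_1,\dots,x_{t-1}$, and the adversary then picks any outlier $x_t$. A strategy has *level $a$* if $\mu_0f_t\le a$ always. Its regret on $x_1,\dots,x_n$ is

$$M(x_1,\dots,x_n)-\sum_{t\le n}f_t(x_t),\qquad\text{where }M(x_1,\dots,x_n)=\max_{h\in\mathcal H_\alpha}\sum_{t\le n}h(x_t).$$

**Theorem 3.1.** For every $\mathcal H$, $\mu_0$ and $\alpha$, the following are equivalent.

1. $r_n\to0$.
2. $\limsup_m\mathbb E\sup_{h\in\mathcal H_\alpha}\hat\mu_mh\le\alpha$.
3. For every $a>\alpha$, some strategy of level $a$ has regret bounded uniformly over all finite sequences.

The game can in fact be solved exactly. The best attack is to submit normal data and stop at the right moment.

**Proposition 3.2.** Among strategies of level $a$, the least worst-case regret over all finite sequences equals

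$$W(a)=\sup_\sigma\ \mathbb E\big[M(Z_1,\dots,Z_\sigma)-a\sigma\big],$$

where $\sigma\ge0$ ranges over bounded stopping times.

Both results are proved in Appendix A.

**Example 1 (Infinitely many signatures).** Let $\mathcal X=\{0,1\}^{\mathbb N}$ and $\mathcal H=\{x\mapsto x_j:j\ge1\}$. Under $\mu_0$, let the coordinates be independent with means $\alpha/j$. Classes of this kind go back to Durst and Dudley (1981). The VC dimension is infinite, no finite family of sets of measure below one contains all the hypotheses, and empirical risk minimization is inconsistent. Nevertheless $r_n=O(n^{-1/2})$. See Appendix B.1.

## 4 Finite-Sample Results

### 4.1 Null Complexity

**Definition 4.1.** For nonempty $\mathcal G\subset\mathcal H$ and $n\ge1$, the one-sided and two-sided *null complexities* are

$$\gamma_n(\mathcal G)=\mathbb E\sup_{h\in\mathcal G}(\hat\mu_nh-\mu_0h),\qquad\Gamma_n(\mathcal G)=\mathbb E\sup_{h\in\mathcal G}|\hat\mu_nh-\mu_0h| .$$

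We set $\gamma_0=\gamma_1$.

By Jensen's inequality, $n\gamma_n$ and $n\Gamma_n$ are nondecreasing in $n$. Both complexities are at most $C\sqrt{d/n}$ if $\mathcal G$ has VC dimension at most $d\ge1$ on some set of full $\mu_0$-measure, however rich it is elsewhere.

**Definition 4.2.** Let $\mathcal H^*_\alpha=\{h\in\mathcal H:\mu_0h=\alpha\}$. The level $\alpha$ is *achievable* if every $h\in\mathcal H_\alpha$ satisfies $h\le h'$ for some $h'\in\mathcal H^*_\alpha$. We then write $\gamma_n=\gamma_n(\mathcal H^*_\alpha)$.

For instance, $\alpha$ is achievable when the hypotheses threshold scores that are continuously distributed under $\mu_0$, and the $(1-\alpha)$-quantile of each score is an allowed threshold.

### 4.2 Minimax Rates

**Theorem 4.3 (Minimax rates).** Let $\mathcal H$ and $\mu_0$ be arbitrary and let $\alpha$ be achievable. For $n_S,n_T\ge0$ and $\Delta\ge0$, put $x=\min\{\Delta+\gamma_{n_S},\gamma_{n_T}\}$. Then

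$$c\,\frac{x}{\log(e/x)}\ \le\ r(n_S,n_T,\Delta)\ \le\ x .$$

In particular, for every $n$,

$$c\,\frac{\gamma_n}{\log(e/\gamma_n)}\ \le\ r_n\ \le\ \gamma_n .$$

The second display is the case $\Delta=2$, $n_S=0$ of the first. The upper bound is proved in Section 4.3, and the lower bound in Section 5 and Appendix C.

**Corollary 4.4.**

(a) Without assuming achievability, let $\bar r_n$ be the supremum of $r_n$ over all levels $\alpha$. For every $\mathcal H$, $\mu_0$ and $n\ge1$,
$$\bar r_n\le\gamma_n(\mathcal H)\le C\,\psi\big(\max\{\bar r_n,n^{-1/2}\}\big).$$

(b) Let $\alpha$ be achievable and $n\ge1$. Let $r_n^{\rm adv}$ be the infimum of the $\varepsilon>0$ for which some strategy of level $\alpha+\varepsilon$ has regret at most $n\varepsilon$ on all sequences of length $n$. Then $\gamma_n/2\le r_n^{\rm adv}\le\gamma_n$.

The next two results, proved in Appendix B, show that some logarithmic loss and the use of improper learners are both unavoidable.

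**Proposition 4.5.** For every large $n$ there are $\mathcal H$, $\mu_0$ and an achievable $\alpha$ with $\gamma_{2n}\ge1/n$ and
$$r_{2n}\le C\,\gamma_{2n}\sqrt{\log\log n/\log n}.$$

**Proposition 4.6.** For every $\alpha\le1/3$ there are $\mathcal H=\mathcal H^*_\alpha$ and $\mu_0$ with $\Gamma_n(\mathcal H)=O(n^{-1/2})$ such that, at every sample size, the following hold.

(a) Every proper learner, even a randomized one, has worst-case expected excess error at least $1/4$.

(b) Let $n_T=0$, and consider the pairs with $\mathcal E_{1,T}(h)\le4\,\mathcal E_{1,S}(h)$ for all $h\in\mathcal H$. Every learner with Type-I error at most $\alpha$ has worst-case expected target excess error at least $4/9$ over these pairs.

### 4.3 A Learner That Treats Normal Points as Outliers

The inputs are a nonempty class $\mathcal G$, a centering function $\kappa:\mathcal G\to[0,a]$, and independent samples $X_1,\dots,X_n\sim\mu_1$ and $Z_1,\dots,Z_m\sim\mu_0$, with $n,m\ge1$.

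> **Algorithm 1.** For $0\le t\le n$ and $0\le\tau\le m$, define
> $$A_{t,\tau}(h)=\sum_{i\le t}h(X_i)+\sum_{j\le\tau}\big(h(Z_j)-\kappa(h)\big),\qquad\Phi_{t,\tau}=\sup_{h\in\mathcal G}A_{t,\tau}(h),$$
> $$f_{t,\tau}(x)=\sup_{h\in\mathcal G}\big[A_{t,\tau}(h)+h(x)\big]-\Phi_{t,\tau}\ \in[0,1].$$
> Output $\hat f=\frac1{nm}\sum_{t<n}\sum_{\tau<m}f_{t,\tau}$.

When $\kappa$ is constant, $f_{t,\tau}$ is the indicator of the union of all hypotheses that cover the most points among $X_1,\dots,X_t,Z_1,\dots,Z_\tau$. To classify a point, one draws $(t,\tau)$ at random and solves two maximizations over $\mathcal G$.

**Lemma 4.7.** Suppose $|\kappa(h)-\mu_0h|\le\eta$ on $\mathcal G$, and let $\mu_1$ be arbitrary.

(i) If $\eta=0$, then
$$\mathbb E[\mu_0\hat f\mid X_1,\dots,X_n]\le a+\gamma_m(\mathcal G),\qquad\mathbb E\,\mu_1\hat f\ge\sup_{h\in\mathcal G}\mu_1h-\tfrac mn\gamma_m(\mathcal G).$$

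(ii) Let $\delta\in(0,1)$ and $\xi=\gamma_m(\mathcal G)+\eta+C\sqrt{\log(2/\delta)/m}$. With probability at least $1-\delta$,
$$\mu_0\hat f\le a+\xi,\qquad\mu_1\hat f\ge\sup_{h\in\mathcal G}\mu_1h-\tfrac mn\xi-C\sqrt{\log(2/\delta)/n}.$$

*Proof.* Let $D_\tau=\sup_{h\in\mathcal G}\sum_{j\le\tau}(h(Z_j)-\mu_0h)$. Then $\mathbb ED_\tau\le m\gamma_m(\mathcal G)$ for $\tau\le m$.

*Type-I error.* Since $\kappa\le a$, we have $f_{t,\tau}(Z_{\tau+1})\le a+\Phi_{t,\tau+1}-\Phi_{t,\tau}$. Moreover $\Phi_{t,m}-\Phi_{t,0}\le\Phi_{0,m}\le D_m+m\eta$. Put $u_\tau=\frac1n\sum_{t<n}f_{t,\tau}$. Summing over $\tau$ and averaging over $t$ gives

$$\frac1m\sum_{\tau<m}u_\tau(Z_{\tau+1})\le a+\eta+\frac{D_m}m.\tag{4.1}$$

Given the outliers, $u_\tau$ depends only on $Z_1,\dots,Z_\tau$. So the left side differs from $\mu_0\hat f=\frac1m\sum_\tau\mu_0u_\tau$ by an average of $m$ martingale differences bounded by $1$.

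*Type-II error.* By definition, $f_{t,\tau}(X_{t+1})=\Phi_{t+1,\tau}-\Phi_{t,\tau}$. Hence, for any fixed $h\in\mathcal G$,

$$\sum_{t<n}f_{t,\tau}(X_{t+1})=\Phi_{n,\tau}-\Phi_{0,\tau}\ge\sum_{i\le n}h(X_i)+A_{0,\tau}(h)-\Phi_{0,\tau}.$$

Put $\Lambda_\tau=D_\tau-\sum_{j\le\tau}(h(Z_j)-\mu_0h)$, so that $\Phi_{0,\tau}-A_{0,\tau}(h)\le\Lambda_\tau+2\tau\eta$. Let $v_t=\frac1m\sum_{\tau<m}f_{t,\tau}$ and $\Lambda=\frac1m\sum_{\tau<m}\Lambda_\tau$. Averaging over $\tau$ gives

$$\frac1n\sum_{t<n}(v_t-h)(X_{t+1})\ge-\frac{\Lambda+m\eta}n.\tag{4.2}$$

Here $\mathbb E\Lambda\le m\gamma_m(\mathcal G)$. Given the normal points, the left side differs from $\mu_1(\hat f-h)$ by an average of $n$ martingale differences bounded by $2$.

Taking expectations in (4.1) and (4.2) proves (i). For (ii), choose $h$ with $\mu_1h$ within $n^{-1/2}$ of the supremum. Apply Azuma's inequality to the two martingales. Apply the bounded differences inequality to $D_m$ and $\Lambda$, each of which changes by at most $2$ when one $Z_j$ changes. ∎

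*Proof of the upper bound in Theorem 4.3.* Take $\mathcal G=\mathcal H^*_\alpha$, $\kappa\equiv a=\alpha$ and $m=n$. By achievability, $\sup_{\mathcal G}\mu_1h=\sup_{\mathcal H_\alpha}\mu_1h$. So Lemma 4.7(i) shows that the learner is $\gamma_n$-accurate at every $\mu_1$. It never uses $X_n$, so the case $n=1$ also covers $n=0$.

Running it on the target sample gives accuracy $\gamma_{n_T}$. Running it on the source sample gives accuracy $\Delta+\gamma_{n_S}$, since $\mathcal E_{1,T}\le\mathcal E_{1,S}+2\,\mathrm{TV}(\mu_{1,S},\mu_{1,T})$. ∎

**Remark 1 (Exact level).** Take instead $m=\lceil n/\alpha\rceil$, average $\hat f$ over the normal points, and multiply by $\alpha/(\alpha+\gamma_m)$. By Lemma 4.7(i), the Type-I error is then at most $\alpha$ for every outlier sample, and the expected excess error is at most $3\gamma_m/\alpha$.

### 4.4 Adaptive Rates

Suppose now that $\mu_0$ is seen only through $n_0\ge3$ samples. Fix $\delta\in(0,1)$. For $n\ge1$ put

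$$m(n)=\min\{\lfloor n_0/3\rfloor,\lceil n/\alpha\rceil\},\qquad\varepsilon(n)=\frac1\alpha\bigg(\Gamma_{m(n)}(\mathcal H)+\sqrt{\frac{\log(2/\delta)}{m(n)}}\bigg),$$

and let $\varepsilon(0)=\infty$. The final comparison below is the one used by Kalan and Kpotufe (2023), carried out on held-out data.

> **Algorithm 2.** To *train* on $n$ outliers, put $m=m(n)$ and $s=\sqrt{\log(20/\delta)/m}$, and take three disjoint blocks of $m$ normal points.
>
> 1. Let $\kappa(h)$ be the mean of $h$ on the first block, and let $\mathcal G=\{h\in\mathcal H:\kappa(h)\le\alpha+s\}$.
> 2. Run Algorithm 1 with the second block and $a=\alpha+s$, obtaining $\tilde f$.
> 3. Let $p$ be the mean of $\tilde f$ on the third block. Return $\alpha\tilde f/\max\{\alpha,p+s\}$.
>
> If $n=0$ or $\mathcal G$ is empty, return the zero rule.
>
> Train $f_S$ on the source outliers and $f_T$ on $\lfloor n_T/2\rfloor$ target outliers. Output $f_T$ if $n_T\ge2$ and the mean of $f_T-f_S$ on the remaining $n'$ target outliers exceeds $s'=\sqrt{2\log(20/\delta)/n'}$. Otherwise output $f_S$.

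**Theorem 4.8.** Let $\mathcal H$, $\mu_0$ and $\alpha$ be arbitrary, and let the source and target be $(\rho,C_\rho,\Delta)$-related. With probability at least $1-\delta$, the output of Algorithm 2 satisfies $\mu_0\hat f\le\alpha$ and

$$\mathcal E_{1,T}(\hat f)\le\min\Big\{\Delta+\big(C\,C_\rho\,\varepsilon(n_S)\big)^{1/\rho},\ C\,\varepsilon(n_T)\Big\}.$$

*Proof.* Consider training on $n\ge1$ outliers from any $\mu_1$, and fix $h^*\in\mathcal H_\alpha$ with $\mathcal E_1(h^*)\le s$. With probability at least $1-\delta/3$, all of the following hold:

- $h^*\in\mathcal G$ and $|p-\mu_0\tilde f|\le s$, by Hoeffding's inequality;
- $\sup_{\mathcal H}|\kappa(h)-\mu_0h|\le\Gamma_m(\mathcal H)+s$, by bounded differences;
- the conclusion of Lemma 4.7(ii), applied conditionally on the first block with $\delta/4$ in place of $\delta$.

On this event $\xi\le C\alpha\,\varepsilon(n)$. The returned rule has Type-I error at most $\alpha$, because $\mu_0\tilde f\le p+s$. Since $p+s\le\alpha+3s+\xi$, the rescaling adds at most $(3s+\xi)/\alpha$ to the Type-II error. Using $m\le2n/\alpha$, the excess error is at most

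$$s+\frac mn\xi+C\sqrt{\frac{\log(2/\delta)}n}+\frac{3s+\xi}\alpha\le C\varepsilon(n).$$

Apply this to $f_S$. Definition 2.3 then bounds $\mathcal E_{1,T}(f_S)$ by the first term of the minimum. If $n_T\le1$, then $\varepsilon(n_T)\ge1/2$ and we are done.

Otherwise apply it to $f_T$ as well. Since $m(\lfloor n_T/2\rfloor)\ge m(n_T)/3$ and $m\Gamma_m$ is nondecreasing, $\mathcal E_{1,T}(f_T)\le C\varepsilon(n_T)$. With probability at least $1-\delta/10$, the held-out mean is within $s'$ of $\mu_{1,T}(f_T-f_S)$. In that case

$$\mathcal E_{1,T}(\hat f)\le\min\{\mathcal E_{1,T}(f_S),\ \mathcal E_{1,T}(f_T)+2s'\},$$

and $s'\le C\varepsilon(n_T)$. ∎

**Remark 2 (Scope).** For fixed $\alpha$ and enough normal data, this is the rate of Kalan and Kpotufe (2023) with $\sqrt{d/n}$ replaced by a complexity measured under $\mu_0$ alone. The price of not knowing $\mu_0$ is that $\Gamma_n(\mathcal H)$ replaces $\gamma_n$. The class-by-class lower bound of Theorem 4.3 concerns total variation, where $\rho=1$. We do not claim that the source term is tight for every class when $\rho>1$.

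**Remark 3 (Ordinary classification).** Consider the risk $\pi\mu_0f+(1-\pi)(1-\mu_1f)$, given $3n$ points from each class. Compute $\kappa$ from $n$ normal points. Run Algorithm 1 with $m=n$ and $\mathcal G=\{\kappa\le a\}$ for each $a\in\{0,1/n,\dots,1\}$, and select among the outputs on held-out data. Lemma 4.7(ii), applied at $a=\kappa(h^*)$ for a near-optimal $h^*$, bounds the excess risk by $C\big(\Gamma_n(\mathcal H)+\sqrt{\log(2n/\delta)/n}\big)$ with probability $1-\delta$. So uniform convergence on *one* of the two classes suffices for agnostic learning.

## 5 Overview of Proof of Theorem 4.3 (Minimax Lower Bound)

The lower bound reduces to the following statement, in which the learner is even told the outlier distribution up to total variation $O(\varepsilon)$.

**Theorem 5.1.** Let $n\ge1$ and $0<\varepsilon\le1$. Let $\mathcal G\subset\mathcal H$ be nonempty, with $\alpha-\varepsilon\le\mu_0h\le\alpha$ for all $h\in\mathcal G$. Suppose that for every distribution $\nu$, some learner $\mathcal A_\nu$ using $n$ outliers is $\varepsilon$-accurate at every $\mu_1$ with $\mathrm{TV}(\mu_1,\nu)\le680\varepsilon$. Then $\gamma_n(\mathcal G)\le C\psi(\varepsilon)$.

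The proof has three parts.

- If $\mu_0$ is tilted toward a hypothesis, an accurate learner must locate that hypothesis. This bounds the metric entropy of $\mathcal G$ by $Cn\varepsilon^2/\delta$ at every scale $\delta\ge C\varepsilon$.
- Chaining then controls the deviations over a net at scale $C\varepsilon$. Each scale contributes $C\varepsilon$.
- Entropy does not control what remains, since a set of tiny measure may contain many sample points. We plant those sample points as outliers. The learner sees about $Cn\varepsilon$ of them and must cover half of them with a rule of measure $C\varepsilon$. A compression argument shows that there can be only $Cn\psi(\varepsilon)$ such points on average.

The details are in Appendix C.

## References

- Abernethy, Warmuth, Yellin (2008). When random play is optimal against an adversary. *COLT*.
- Benedek, Itai (1991). Learnability with respect to fixed distributions. *Theoret. Comput. Sci.*
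- Block, Dagan, Golowich, Rakhlin (2022). Smoothed online learning is as easy as statistical learning. *COLT*.
- Boucheron, Lugosi, Massart (2013). *Concentration Inequalities*. Oxford University Press.
- Braverman, Kol, Moran, Saxena (2021). Near optimal distributed learning of halfspaces for two parties. *COLT*.
- Bun, Desai, Ferreira Pinto Jr. (2026). Testing distributions against bounded distinguishers. arXiv:2607.15645.
- Cannon, Howse, Hush, Scovel (2002). Learning with the Neyman-Pearson and min-max criteria. Los Alamos technical report.
- Cesa-Bianchi, Conconi, Gentile (2004). On the generalization ability of on-line learning algorithms. *IEEE Trans. Inform. Theory*.
- Cover (1965). Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*.
- Dubhashi, Ranjan (1998). Balls and bins: a study in negative dependence. *Random Structures Algorithms*.
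- Durst, Dudley (1981). Empirical processes, Vapnik-Chervonenkis classes and Poisson processes. *Probab. Math. Statist.*
- Goel, Hanneke, Moran, Shetty (2023). Adversarial resilience in sequential prediction via abstention. *NeurIPS*.
- Goldwasser, Kalai, Kalai, Montasser (2020). Beyond perturbations: learning guarantees with arbitrary adversarial test examples. *NeurIPS*.
- Gollakota, Klivans, Kothari (2023). A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *STOC*.
- Haghtalab, Han, Shetty, Yang (2022). Oracle-efficient online learning for smoothed adversaries. *NeurIPS*.
- Hanneke, Kpotufe (2019). On the value of target data in transfer learning. *NeurIPS*.
- Kalan, Kpotufe (2023). Tight rates in supervised outlier transfer learning. arXiv:2310.04686.
- Kalan, Kpotufe (2024). Distribution-free rates in Neyman-Pearson classification. arXiv:2402.09560.
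- Kalan, Neugut, Kpotufe (2025a). Transfer Neyman-Pearson algorithm for outlier detection. arXiv:2501.01525.
- Kalan, Deng, Neugut, Kpotufe (2025b). Neyman-Pearson classification under both null and alternative distributions shift. arXiv:2511.06641.
- Littlestone, Warmuth (1986). Relating data compression and learnability. Technical report.
- Raab, Steger (1998). "Balls into bins": a simple and tight analysis. *RANDOM*.
- Rakhlin, Shamir, Sridharan (2012). Relax and randomize: from value to algorithms. *NeurIPS*.
- Rigollet, Tong (2011). Neyman-Pearson classification, convexity and stochastic constraints. *JMLR*.
- Scott (2019). A generalized Neyman-Pearson criterion for optimal domain adaptation. *ALT*.
- Scott, Nowak (2005). A Neyman-Pearson approach to statistical learning. *IEEE Trans. Inform. Theory*.
- Srinivas (2025). Online conformal prediction with efficiency guarantees. arXiv:2507.02496.
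- Tong (2013). A plug-in approach to Neyman-Pearson classification. *JMLR*.
- Vapnik (1998). *Statistical Learning Theory*. Wiley.

## Appendix A (Equivalence of Stochastic and Adversarial Problems)

### A.1 Proof of Proposition 3.2

Suppose the adversary plays $Z_1,Z_2,\dots$ and stops at $\sigma$. Both $\{\sigma\ge t\}$ and $f_t$ are determined before $Z_t$ is drawn, so $\mathbb E\sum_{t\le\sigma}f_t(Z_t)\le a\,\mathbb E\sigma$. Every strategy of level $a$ therefore has worst-case regret at least $W(a)$.

Conversely, suppose $W(a)<\infty$. We use the Snell envelope of the stopping problem. For a finite sequence $s$, define

$$V_0(s)=M(s),\qquad V_{k+1}(s)=\max\{M(s),\ \mathbb EV_k(s,Z_1)-a\}.$$

By induction, $V_k$ is measurable, symmetric in the entries of $s$, nondecreasing in $k$, and satisfies $V_k(s)\le V_k(s,x)\le V_k(s)+1$. By backward induction, $V_k(\emptyset)$ is the value of the stopping problem over $\sigma\le k$.

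Thus $V=\lim_kV_k$ is finite, $V\ge M$ and $V(\emptyset)=W(a)$. By monotone convergence, $\mathbb EV(s,Z_1)\le V(s)+a$. After history $s$, play the rule $f(x)=V(s,x)-V(s)$. This strategy has level $a$, and

$$\sum_{t\le n}f_t(x_t)=V(x_1,\dots,x_n)-W(a)\ge M(x_1,\dots,x_n)-W(a).\qquad∎$$

### A.2 Proof of Theorem 3.1

We first record a blocking inequality. Let $\sigma$ be a bounded stopping time, let $m\ge1$, and put $k=\lceil\sigma/m\rceil$. Cut the sequence into blocks of length $m$. The event $\{k\ge i\}$ depends only on the first $i-1$ blocks. So for any $F$ that is subadditive under concatenation and has $F(\emptyset)=0$,

$$\mathbb EF(Z_1,\dots,Z_{km})\le\mathbb Ek\cdot\mathbb EF(Z_1,\dots,Z_m).\tag{A.1}$$

*1 implies 2.* Let $\varepsilon>r_n$, and run an $\varepsilon$-accurate learner at $\mu_1=\hat\mu_m$. Its sample is $Z_{i_1},\dots,Z_{i_n}$, with independent uniform indices. For one more independent uniform index $i_0$, we have $\mathbb E\mu_1\hat f=\mathbb E\hat f(Z_{i_0})$. Given indices with $i_0\notin\{i_1,\dots,i_n\}$, the point $Z_{i_0}$ is independent of $\hat f$. Hence

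$$\mathbb E\sup_{\mathcal H_\alpha}\hat\mu_mh\le\varepsilon+\mathbb E\mu_1\hat f\le\varepsilon+\mathbb E\mu_0\hat f+\frac nm\le\alpha+2\varepsilon+\frac nm.$$

Let $m\to\infty$, then $\varepsilon\downarrow r_n$ and $n\to\infty$.

*2 implies 3.* Choose $m$ with $\mathbb EM(Z_1,\dots,Z_m)\le am$. Since $M$ is monotone and subadditive, (A.1) gives $\mathbb EM(Z_1,\dots,Z_\sigma)\le a(\mathbb E\sigma+m)$. So $W(a)\le am$, and Proposition 3.2 applies.

*3 implies 1.* Run a strategy of level $a$ with regret at most $B$ on the outlier sample, and let $\hat f=\frac1n\sum_{t\le n}f_t$. Then $\mu_0\hat f\le a$ and

$$\mathbb E\mu_1\hat f=\frac1n\,\mathbb E\sum_{t\le n}f_t(X_t)\ge\sup_{\mathcal H_\alpha}\mu_1h-\frac Bn.$$

Thus $\limsup_nr_n\le a-\alpha$ for every $a>\alpha$. ∎

### A.3 Proof of Corollary 4.4(b)

Playing $Z_1,\dots,Z_n$ forces expected regret at least $n(\gamma_n-\varepsilon)$ at level $\alpha+\varepsilon$. This gives the lower bound.

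For the upper bound, achievability gives

$$D_t:=M(Z_1,\dots,Z_t)-\alpha t=\sup_{h\in\mathcal H^*_\alpha}\sum_{j\le t}(h(Z_j)-\mu_0h),$$

which is a subadditive submartingale. Optional sampling and (A.1) with $m=n$ yield $\mathbb ED_\sigma\le\mathbb ED_{kn}\le\gamma_n(\mathbb E\sigma+n)$. Hence $W(\alpha+\gamma_n)\le n\gamma_n$, and Proposition 3.2 applies. ∎

## Appendix B (Examples and Limits)

### B.1 Details of Example 1

Let $p_j=\alpha/j$ and $N_j\sim\mathrm{Bin}(n,p_j)$. Then $\mathbb E(|N_j-np_j|-1)_+^4\le C(np_j)^2$. For $np_j\ge1$ this follows from the fourth central moment, and for $np_j<1$ from $\mathbb P(N_j=k)\le(np_j)^k/k!$. Hence

$$n\Gamma_n(\mathcal H)\le1+\Big(C\sum_jn^2p_j^2\Big)^{1/4}\le C\sqrt n,$$

and Corollary 4.4(a) gives the rate.

If finitely many sets contain all the hypotheses, then one of them contains a subfamily with $\sum p_j=\infty$. That set has measure one by the Borel-Cantelli lemma.

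Finally, let $\mu_1$ have independent coordinates, with mean $0.9$ for $j=1$ and $1/2$ otherwise. Almost surely some $j\ge2$ covers the whole sample. So empirical risk minimization has excess error $0.4$ with probability at least $1-0.9^n$.

### B.2 Proof of Proposition 4.5

Let $k=\lfloor\sqrt{\log n/(2\log\log n)}\rfloor$, with $n$ so large that $k\ge4$. Let $\mu_0$ be uniform on $n$ cells of $n$ points each. Let $\mathcal H$ consist of all sets of $k^2$ points lying in a single cell, and let $\alpha=k^2/n^2$.

**Null complexity.** When $n$ balls are thrown into $n$ bins, the largest load is $(1+o(1))\log n/\log\log n$ with probability tending to one (Raab and Steger, 1998). The expected number of coinciding pairs among $Z_1,\dots,Z_{2n}$ is at most $2$. So with probability tending to one, some cell contains $k^2$ distinct sample points. Thus $\gamma_{2n}\ge k^2/(3n)$ for large $n$, and it suffices to show $r_{2n}\le Ck/n$.

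**The learner.** Let $P$ be the set of the first $n$ outliers. For each cell $b$, let $N_b$ count how many of the last $n$ outliers fall in $P\cap b$. Flag $P$ and the $k$ cells with the largest counts. The Type-I error is at most $(k+1)/n$.

**Excess error.** Fix $\mu_1$ and an optimal $h$, lying in cell $b^*$. Put

$$u=n\mu_1(h\setminus P),\qquad s=n\mu_1(h\cap P),\qquad v=n\mu_1(P\setminus h).$$

Then $n\mathcal E_1(\hat f)\le u\,\mathbb 1\{b^*\text{ is not chosen}\}-v$. If $b^*$ is not chosen, then $\sum_{b\ne b^*}N_b\ge kN_{b^*}$. Given $P$, the sum has mean at most $v$, and $N_{b^*}$ is binomial with mean at least $s$. By the Chernoff and Markov inequalities, for $s>0$,

$$\mathbb P(b^*\text{ is not chosen}\mid P)\le e^{-s/8}+\frac{2v}{ks}.$$

If $u\le ks/2$, the conditional mean of $n\mathcal E_1(\hat f)$ is therefore at most $ue^{-u/(4k)}\le2k$. Otherwise it is at most $u\le2(u-ks/4)$. With $\theta=4/k\le1$, we obtain

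$$n\,\mathbb E\mathcal E_1(\hat f)\le2k+\frac k2\,\mathbb Ee^{\theta u-s}.$$

Put $c_x=n\mu_1(x)$ and $y_x=1-e^{-c_x}$. The variable $e^{\theta u-s}$ is a product over $x\in h$ of factors equal to $e^{\theta c_x}$ if $x\notin P$ and to $e^{-c_x}$ otherwise. For nonnegative nonincreasing functions of distinct multinomial counts, the mean of the product is at most the product of the means (Dubhashi and Ranjan, 1998). Also $\mathbb P(x\notin P)\le e^{-c_x}$ and $e^{\theta c_x}\le1+\theta(e^{c_x}-1)$. Therefore

$$\mathbb Ee^{\theta u-s}\le\prod_{x\in h}\big(e^{-c_x}e^{\theta c_x}+y_xe^{-c_x}\big)\le\prod_{x\in h}(1+\theta y_x-y_x^2)\le e^{k^2\theta^2/4}=e^4.\qquad∎$$

### B.3 Proof of Proposition 4.6

Let $\mathcal X$ consist of three points $x_0,x_+,x_-$ and the triples $(i,b,y)$ with $i\ge1$, $b\in\{0,1\}$ and $y\in\{+,-\}$. Set $\mu_0(x_\pm)=0.9\alpha$ and $\mu_0(i,b,y)=0.1\alpha2^{-i}$, and put the remaining mass on $x_0$. For a sign $y$ and a binary sequence $\omega$ with finitely many ones, let $h_{\omega,y}$ flag $x_y$ and all the points $(i,\omega_i,y)$. Every such hypothesis has level $\alpha$, and $\Gamma_n(\mathcal H)\le\sum_x\sqrt{\mu_0(x)/n}=O(n^{-1/2})$.

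Let $\nu_{\omega,y}$ be the law of $(i,b,y')$, where $i\in\{1,\dots,K\}$ and $y'$ are uniform and independent. The bit $b$ equals $\omega_i$ if $y'=y$, and is uniform otherwise. Then $h_{\omega,y}$ is optimal with power $1/2$, while every hypothesis of the other sign has power $1/4$. Draw $y,\omega_1,\dots,\omega_K$ uniformly and let $K\to\infty$.

(a) Given the sample, the bits $\omega_i$ at unseen indices are uniform. So a proper learner has expected power at most $1/4+o(1)$.

(b) Take $\nu_{\omega,y}$ as the source and the point mass at $x_y$ as the target. Then $\mathcal E_{1,T}\le4\mathcal E_{1,S}$ on $\mathcal H$. With probability $1-o(1)$ no index repeats in the sample, and conditionally on this event the sample is independent of $y$. A rule of level $\alpha$ has $f(x_+)+f(x_-)\le10/9$, so the expected target power is at most $5/9+o(1)$. ∎

## Appendix C (Minimax Lower Bound)

### C.1 Proof of Theorem 5.1

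Since $\gamma_n(\mathcal G)\le1$, we may assume $\varepsilon\le1/1360$. We may also assume that the learners use no internal randomness.

**Tilted distributions.** For $g\in\mathcal G$ and $0<\theta\le1/2$, let $\nu_{g,\theta}$ have density $1+\theta(g-\mu_0g)\in[1/2,3/2]$ with respect to $\mu_0$. For any rule $f$ we have $g(g-f)=\frac12(|g-f|+g-f)$, and so

$$\nu_{g,\theta}(g-f)=\frac\theta2\|f-g\|-\lambda\,\mu_0(f-g),\qquad\lambda=1+\theta\big(\tfrac12-\mu_0g\big)\in\big[\tfrac34,\tfrac54\big].$$

Since $\mu_0g\ge\alpha-\varepsilon$, every random rule with $\mathbb E\mu_0\hat f\le\alpha+\varepsilon$ satisfies

$$\frac\theta2\,\mathbb E\|\hat f-g\|\le\mathbb E\,\nu_{g,\theta}(g-\hat f)+\frac52\varepsilon.\tag{C.1}$$

**Local packings.** Let $112\varepsilon\le\delta\le1$. Suppose $g_1,\dots,g_N\in\mathcal G$ lie within $2\delta$ of some $g_0\in\mathcal G$ and have pairwise distances greater than $\delta$. We claim that

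$$\log N\le Cn\varepsilon^2/\delta.\tag{C.2}$$

Assume $N\ge2$. Put $\theta=56\varepsilon/\delta$ and $\nu_i=\nu_{g_i,\theta}$. Then $\mathrm{TV}(\nu_i,\nu_0)\le\theta\|g_i-g_0\|\le112\varepsilon$, so $\mathcal A_{\nu_0}$ is $\varepsilon$-accurate at every $\nu_i$. By (C.1), under $\nu_i$ its output satisfies $\mathbb E\|\hat f-g_i\|\le7\varepsilon/\theta=\delta/8$. The events $B_i=\{\|\hat f-g_i\|\le\delta/2\}$ are disjoint, and $\nu_i^{\otimes n}(B_i)\ge3/4$ by Markov's inequality.

Some $i\ge2$ has $\nu_1^{\otimes n}(B_i)\le\frac1{4(N-1)}\le\frac1{2N}$. By data processing,

$$n\,\mathrm{KL}(\nu_i\|\nu_1)\ge\frac34\log\frac{3N}2-\frac14\log4\ge\frac12\log N.$$

On the other hand, $\mathrm{KL}(\nu_i\|\nu_1)\le\chi^2(\nu_i\|\nu_1)\le2\theta^2\|g_i-g_1\|\le8\theta^2\delta$. This proves (C.2).

**Chaining.** Let $\delta_j=2^{-j}$, and let $J$ be the largest index with $\delta_J\ge112\varepsilon$. Then $\delta_J<224\varepsilon$. Let $\mathcal N_0$ consist of one element of $\mathcal G$. Given $\mathcal N_{j-1}$, choose in the ball of $\mathcal G$ of radius $2\delta_j$ around each of its elements a maximal set with pairwise distances greater than $\delta_j$. Let $\mathcal N_j$ be the union of these sets.

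By induction, $\mathcal N_j$ covers $\mathcal G$ at radius $\delta_j$, and each of its elements has a parent in $\mathcal N_{j-1}$ within distance $2\delta_j$. Summing (C.2) over scales gives

$$\log|\mathcal N_j|\le Cn\varepsilon^2/\delta_j\qquad(j\le J).\tag{C.3}$$

We use the maximal form of Bernstein's inequality (Boucheron et al., 2013, Chapter 2). For $N$ functions $\varphi$ with $|\varphi|\le1$ and $\mu_0\varphi^2\le v$, it states that

$$\mathbb E\max_\varphi(\hat\mu_n-\mu_0)\varphi\le\sqrt{\frac{2v\log N}n}+\frac{\log N}{3n}.$$

Apply it with $v=2\delta_j$ to the differences between the elements of $\mathcal N_j$ and their parents. By (C.3), each scale contributes at most $C\varepsilon$. The single element of $\mathcal N_0$ contributes zero. Hence

$$\mathbb E\max_{g\in\mathcal N_J}(\hat\mu_n-\mu_0)g\le C\varepsilon J\le C\psi(\varepsilon).$$

Define

$$Y=\max\Big\{\sum_{j\le n}h(Z_j)(1-g(Z_j)):\ g\in\mathcal N_J,\ h\in\mathcal G,\ \|h-g\|\le\delta_J\Big\}.$$

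For any such pair, $h\le g+h(1-g)$ and $\mu_0h\ge\mu_0g-\delta_J$. Therefore

$$\gamma_n(\mathcal G)\le C\psi(\varepsilon)+\delta_J+\mathbb EY/n.\tag{C.4}$$

It remains to show that $\mathbb EY\le Cn\psi(\varepsilon)$.

**Planting the residual points.** Put $w=680\varepsilon\le1/2$ and $\nu_g=\nu_{g,1/2}$. Condition on $Z=(Z_1,\dots,Z_n)$. Let $(g,h)$ be the first pair attaining $Y$ in a fixed enumeration, and let $I=\{j:h(Z_j)=1,\ g(Z_j)=0\}$, so that $|I|=Y$. If $Y\ge1$, define

$$Q=\frac1Y\sum_{j\in I}\delta_{Z_j},\qquad\mu_1=(1-w)\nu_g+wQ.$$

Since $\mathrm{TV}(\mu_1,\nu_g)\le w$, the learner $\mathcal A_{\nu_g}$ is $\varepsilon$-accurate at $\mu_1$. As $Qh=1$, its output satisfies

$$\varepsilon\ge(1-w)\,\mathbb E\nu_g(h-\hat f)+w\,\mathbb EQ(1-\hat f).$$

We have $\nu_g(h-g)\ge-\frac32\delta_J\ge-336\varepsilon$. Together with (C.1), this gives

$$\frac{1-w}4\,\mathbb E\|\hat f-g\|+w\,\mathbb EQ(1-\hat f)\le340\varepsilon.$$

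Both terms are nonnegative, so

$$\mathbb EQ\hat f\ge\frac12,\qquad\mathbb E\|\hat f-g\|\le2720\varepsilon.\tag{C.5}$$

**Compression.** For any $g\in\mathcal N_J$ and any multiset $K$ of at most $n$ indices from $\{1,\dots,n\}$, define a rule $\varphi_{g,K}$ as follows. Shuffle the points $(Z_j)_{j\in K}$ uniformly with $n-|K|$ fresh draws from $\nu_g$, and run $\mathcal A_{\nu_g}$. Average its output over the fresh draws and the shuffle, and multiply by $1-g$. For fixed $(g,K)$, this rule depends on $Z$ only through $(Z_j)_{j\in K}$.

Now let $g$ be the maximizer chosen above, and draw $L\sim\mathrm{Bin}(n,w)$ independently of $Z$.

- If $Y\ge1$, let $K$ consist of $L$ independent uniform draws from $I$. Given $Z$, the shuffled sample is then i.i.d. from $\mu_1$, so (C.5) applies.
- If $Y=0$, let $K$ be empty. The sample is then i.i.d. from $\nu_g$, and (C.1) gives $\mathbb E\|\hat f-g\|\le14\varepsilon$.

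In both cases,

$$\mathbb E\Big[\sum_{j\in I}\varphi_{g,K}(Z_j)\,\Big|\,Z\Big]\ge\frac Y2,\qquad\mathbb E[\mu_0\varphi_{g,K}\mid Z]\le2720\varepsilon.\tag{C.6}$$

For each fixed pair $(g',K')$, put

$$T_{g',K'}=\sum_{j\notin K'}\varphi_{g',K'}(Z_j)-2n\,\mu_0\varphi_{g',K'}.$$

Condition on $(Z_j)_{j\in K'}$ and use $e^t\le1+2t$ on $[0,1]$. This gives $\mathbb Ee^{T_{g',K'}}\le1$. There are $\binom{n+L}L$ multisets of size at most $L$, and $L$ is independent of $Z$. So by Jensen's inequality,

$$\mathbb E\Big[\max_{g'\in\mathcal N_J,\ |K'|\le L}T_{g',K'}\,\Big|\,L\Big]\le\log|\mathcal N_J|+\log\binom{n+L}L\le\log|\mathcal N_J|+L\log\frac{2en}L,$$

where the last term is zero for $L=0$. That term is concave in $L$, so its mean is at most $nw\log(2e/w)$.

Finally, $\sum_{j\in I}\varphi_{g,K}(Z_j)\le L+T_{g,K}+2n\mu_0\varphi_{g,K}$. Taking expectations and using (C.6) and (C.3),

$$\frac{\mathbb EY}2\le nw+\log|\mathcal N_J|+nw\log\frac{2e}w+5440\,n\varepsilon\le Cn\psi(\varepsilon).$$

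With (C.4), this proves the theorem. ∎

### C.2 Proof of the Lower Bound in Theorem 4.3

Extra samples can be ignored and $\gamma_0=\gamma_1$, so we may assume $n_S,n_T\ge1$. Write $r=r(n_S,n_T,\Delta)$. We may assume $r<1$ and $x>0$. Take $\varepsilon\in(r,1]$ and an $\varepsilon$-accurate transfer learner. We apply Theorem 5.1 twice with $\mathcal G=\mathcal H^*_\alpha$.

First, taking the source equal to the target gives a learner with $n_S+n_T$ outliers that is $\varepsilon$-accurate everywhere. Since $n\gamma_n$ is nondecreasing,

$$\min\{\gamma_{n_S},\gamma_{n_T}\}\le2\gamma_{n_S+n_T}\le C\psi(\varepsilon).$$

Second, suppose $\Delta\ge1360\varepsilon$. For any $\nu$, simulate the source sample from $\nu$. This gives a learner with $n_T$ outliers that is $\varepsilon$-accurate within total variation $680\varepsilon$ of $\nu$. So $\gamma_{n_T}\le C\psi(\varepsilon)$. Whether or not $\Delta\ge1360\varepsilon$, we therefore have $\min\{\Delta,\gamma_{n_T}\}\le C\psi(\varepsilon)$.

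Adding the two bounds and letting $\varepsilon\downarrow r$,

$$x\le\min\{\Delta,\gamma_{n_T}\}+\min\{\gamma_{n_S},\gamma_{n_T}\}\le C\psi(r).$$

Since $\psi(r)\le2\sqrt r$, this implies $\log(e/r)\le C\log(e/x)$. Hence $r\ge cx/\log(e/x)$. ∎

### C.3 Proof of Corollary 4.4(a)

For the first inequality, apply Lemma 4.7(i) with $\mathcal G=\mathcal H_\alpha$, $\kappa(h)=\mu_0h$, $a=\alpha$ and $m=n$.

For the second, we may assume $\max\{\bar r_n,n^{-1/2}\}<1$, and we take $\varepsilon\le1$ above this value. Cover $\mathcal H$ by the $\lceil1/\varepsilon\rceil$ slices

$$\mathcal G_k=\{h:\alpha_k-\varepsilon\le\mu_0h\le\alpha_k\},\qquad\alpha_k=\min\{k\varepsilon,1\}.$$

Theorem 5.1 at level $\alpha_k$ gives $\gamma_n(\mathcal G_k)\le C\psi(\varepsilon)$ for each nonempty slice. By bounded differences, the supremum over each slice is sub-Gaussian with variance proxy $1/(4n)$. Hence

$$\gamma_n(\mathcal H)\le C\psi(\varepsilon)+\sqrt{\frac{\log\lceil1/\varepsilon\rceil}{2n}}\le C\psi(\varepsilon).$$

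Let $\varepsilon$ decrease to $\max\{\bar r_n,n^{-1/2}\}$. ∎
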